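\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{{\bf 1}}
\newcommand{\wt}{\widetilde}
\newcommand{\nm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\soft}{\mathsf{softm}}

\title{Small Weights Force Doubly Exponential Layer Collapse\\ (With an Exact Exponent at Every Depth)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models stack many attention layers, but depth is of little use when the weights are small. [Alman and Song 2025] call this layer collapse: a Self Attention Network with skip connections and weights bounded by $\eta$ is within $O(\eta)\nm{X}$ of a one-layer network on every input $X$. We determine the optimal rate. For one layer it is $\Theta(\min\{\eta,\eta^4\nm{X}^2\})\cdot\nm{X}$, so the error on bounded inputs drops from $\eta$ to $\eta^4$. Our upper and lower bounds also match in the depth, the number of heads and the dimension. The lower bound holds against any number of heads with arbitrary weights.

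We then show that each further layer roughly cubes the error. On bounded inputs of any length, a $k$-layer network with a wider residual stream achieves error $O(\eta)^{(3^{k+1}-1)/2}$. Its size and weights are bounded in terms of $k$ and the input dimension alone. Among networks of bounded size and weights, this exponent is optimal for every $k$, even if the original network has only $k+1$ layers. The main tool is an exact depth reduction theorem for nested cumulants.
\end{abstract}

\section{Introduction}

Transformers \cite{vsp17} process a sequence of $n$ tokens by applying attention many times in a row. A basic question is how much of this depth a given model needs. We study it for the following architecture, where $\soft$ applies the softmax to each row of a matrix.

\begin{definition}[Self Attention Network]\label{def:net}
A network $S$ with $L$ layers, $H$ heads per layer and width $d$ has weights $Q_{\ell,h},K_{\ell,h},V_{\ell,h}\in\R^{d\times d}$. It maps $X_0=X\in\R^{n\times d}$ to $S(X):=X_L$, where
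\[
X_\ell=X_{\ell-1}+\sum_{h=1}^H\soft(X_{\ell-1}Q_{\ell,h}K_{\ell,h}^\top X_{\ell-1}^\top)\,X_{\ell-1}V_{\ell,h}.
\]
It is \emph{$\eta$-bounded} if every entry of every weight matrix lies in $[-\eta,\eta]$.
\end{definition}

Throughout, $\nm{\cdot}$ is the largest absolute value of an entry. In this introduction, asymptotic notation treats $L,H,d$ as fixed.

\paragraph{Small Weights and Two Kinds of Collapse}
Small weights are what allow attention to be approximated in almost linear time \cite{as23}, but they limit what a network can express. Dong, Cordonnier and Loukas \cite{dcl21} proved that without skip connections, weights of norm $\beta$ bring the output within $O(\beta)^{(3^L-1)/2}$ of a rank-one matrix. Skip connections prevent this \emph{rank collapse}. Alman and Song \cite{as25} identified a weakness that they do not prevent, \emph{layer collapse}. Their main theorem states that for every $\eta$-bounded $S$ there is a one-layer $S'$ with
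\begin{align}\label{eq:old}
\nm{S(X)-S'(X)}\le O(\eta)\cdot\nm{X}.
\end{align}
To our knowledge this is the best known bound. However, $S(X)-X$ is itself only $O(\eta)\nm{X}$. So Eq.~\eqref{eq:old} leaves open how much of the work done by the attention layers a shallow network can reproduce.

\paragraph{One Layer is Accurate to Fourth Order}
Our first result settles this question in the model of \cite{as25}.

\begin{theorem}[One layer, informal version of Theorem~\ref{thm:one}]\label{thm:one:informal}
For every $\eta$-bounded network $S$ there is an $\eta$-bounded one-layer network $S'$ of the same width such that, for all $X$,
\[
\nm{S(X)-S'(X)}\le O(\min\{\eta,\ \eta^4\nm{X}^2\})\cdot\nm{X}.
\]
This is optimal at every input scale, even if $S'$ may have arbitrary weights and any number of heads.
\end{theorem}

The rate in Eq.~\eqref{eq:old} is therefore tight only once the input entries reach order $\eta^{-3/2}$. Our $S'$ has $2LH$ heads. We also show that a single head achieves $\eta^3$ in place of $\eta^4$.

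\paragraph{Each Further Layer Cubes the Error}
Next we allow $k$ layers. We also let the shallow network pad each token with a $1$ and some zeros, and read its output through a linear map.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:main:informal}
For every $k\ge1$ and every $\eta$-bounded network $S$, there is a $k$-layer network $S'$ such that, for all $n$ and all $X\in\R^{n\times d}$ with $\nm{X}\le1$,
\[
\nm{S(X)-S'(X)}\le O(\eta)^{\frac{3^{k+1}-1}{2}}.
\]
The width, number of heads and weights of $S'$ are bounded in terms of $d$ and $k$ only. If $L>k$, then no $k$-layer networks of bounded size and weights achieve a larger exponent.
\end{theorem}

The optimal errors for $k=1,2,3,\dots$ are thus $\eta^4,\eta^{13},\eta^{40},\dots$. Layer collapse with skip connections follows the same sequence of exponents as the rank collapse bound of \cite{dcl21} without them. Once $\eta$ is below a fixed threshold, error $\epsilon$ needs only $\log_3\log(1/\epsilon)+O(1)$ layers.

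To prove this, we expand $S$ in powers of its weights. The terms of order $r$ are nested cumulants of the tokens, indexed by trees with $r$ edges, and $k$ layers can evaluate trees of depth $k$. This alone gives exponent $k+1$, because a tree with few edges can be deep. We show that every tree with at most as many edges as the complete ternary tree of depth $k$ \emph{equals} a linear combination of trees of depth at most $k$. Ordinary rebalancing does not suffice: a head multiplies two features of a token only together with a cumulant of order at least three, which cannot be divided out. We get around this with identities between cumulants. The lower bound uses tokens whose low moments are Gaussian.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:preli} fixes notation. Section~\ref{sec:perturb} gives perturbation bounds. Section~\ref{sec:collapse} states both theorems formally and proves the upper bounds. Section~\ref{sec:concl} concludes. The appendix proves the depth reduction lemma and the lower bounds.

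\section{Related Work}\label{sec:related}

\paragraph{Rank Collapse and Layer Collapse}
The problem we study is due to \cite{as25}, which builds on \cite{dcl21}. Cirrincione \cite{c26} has since shown that skip connections generically obstruct rank collapse. That work concerns the rank of the output, and not approximation by shallower networks.

\paragraph{Trading Depth for Accuracy}
Running residual updates in parallel instead of in sequence causes a second-order defect; see Mudarisov, Burtsev and State \cite{mbs26}. Our one-layer construction starts from this merge and adds a correction. The closest analogue of Theorem~\ref{thm:main:informal} that we know is by Heo et al.~\cite{hni26}. Using Lie theory, they approximate a state-space model of generator mass $\epsilon$ by $k$ abelian layers with error $O(\epsilon^{2^k})$. Their layers are affine in the state and may be joined by arbitrary smooth maps, whereas softmax is our only nonlinearity. Huang and Zhang \cite{hz26} obtain doubly exponential rates for approximating polynomials by compositional networks.

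\paragraph{Linear Attention and Gaussian Tokens}
Attention without softmax computes polynomials of degree $3^k$ in $k$ layers, a fact central to Levine et al.~\cite{lws20}. Softmax attention acts linearly on Gaussian token distributions \cite{cacp25,bb25}. Our $k$-layer lower bound combines these two observations. It also uses equal-weight quadrature \cite{sz84} and an inequality for analytic families of the kind studied in \cite{ry97,y14}. We prove the forms that we need.

\paragraph{Tree Expansions}
Series indexed by trees go back to Butcher \cite{b63}, and reduction of formulas to logarithmic depth to Brent \cite{b74}. Isolating a Taylor coefficient of an activation by finite differences is a standard device \cite{p99}.

\section{Preliminaries}\label{sec:preli}

Section~\ref{sec:basic} introduces our parameters, Section~\ref{sec:embedded} the shallow networks of the main theorem, and Section~\ref{sec:trees} cumulants and trees.

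\subsection{Basic Notation and Facts}\label{sec:basic}

Tokens are row vectors. We write $\one_n$ for the all-ones column vector, and $\Pi:=\frac1n\one_n\one_n^\top$ for the attention matrix of a head with $Q=K=0$. For an $\eta$-bounded network with $\eta>0$, put
\[
v:=Hd\eta,\qquad \tau:=LHd\eta,\qquad w:=d^3\eta^2,\qquad \rho:=\max\{\tau,\sqrt w\}.
\]
Let $J_k:=(3^k-1)/2$, so that $J_0=0$ and $J_{k+1}=3J_k+1$.

\begin{fact}\label{fac:norm}
Let $Q,K,V\in[-\eta,\eta]^{d\times d}$ and $Y,Z\in\mathbb{C}^{n\times d}$. Then
\begin{itemize}
\item $\nm{ZV}\le d\eta\nm{Z}$ and $\nm{YQK^\top Z^\top}\le w\nm{Y}\nm{Z}$.
\item $\nm{PZ}\le c\nm{Z}$ if every row of $P$ has $\ell_1$ norm at most $c$.
\end{itemize}
\end{fact}

These factors of $d$ do not appear in \cite{as25}. Part 3 of Theorem~\ref{thm:one} shows that they are necessary when the weights are bounded entrywise.

\subsection{Embedded Networks}\label{sec:embedded}

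\begin{definition}\label{def:embedded}
An \emph{embedded $k$-layer network} is a map $S'(X)=T(XA+\one_na)A'$. Here $T$ is a $k$-layer network of width $d'$ with $H'$ heads per layer, $A\in\R^{d\times d'}$, $a\in\R^{1\times d'}$ and $A'\in\R^{d'\times d}$. It has \emph{size at most $M$} if $d',H'\le M$ and all entries of $A,a,A'$ and of the weights of $T$ lie in $[-M,M]$.
\end{definition}

\subsection{Cumulants and Trees}\label{sec:trees}

A \emph{feature} $f$ assigns a vector $f(X)\in\R^n$ to every $n$ and every $X\in\R^{n\times d}$ with $\nm{X}\le1$. Its norm is $\sup_{n,X}\nm{f(X)}$. Features are multiplied entrywise. We write $x_a$ for the $a$-th column of $X$ and $1$ for $\one_n$. A feature is a \emph{scalar} if $f(X)$ is always a multiple of $\one_n$.

The \emph{joint cumulant} of features $g_0,\dots,g_m$ is the scalar
\[
\kappa(g_0,\dots,g_m):=\partial_{s_0}\cdots\partial_{s_m}\log\Big(\frac1n\sum_{j=1}^ne^{s_0g_0(j)+\dots+s_mg_m(j)}\Big)\Big|_{s=0}.
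\]
It is symmetric and multilinear, and scalar factors can be pulled out of it. For $m\ge1$ it vanishes if some argument is a scalar. We write $\mu_a:=\kappa(x_a)$ for the mean of $x_a$.

\begin{fact}\label{fac:cumulant}
The function
\[
\lambda\in\R^r\ \mapsto\ \frac{\sum_jg_0(j)\exp(\sum_{a=1}^r\lambda_ag_a(j))}{\sum_j\exp(\sum_{a=1}^r\lambda_ag_a(j))}
\]
has Taylor series $\sum_{m\ge0}\frac1{m!}\sum_{a_1,\dots,a_m}\lambda_{a_1}\cdots\lambda_{a_m}\kappa(g_0,g_{a_1},\dots,g_{a_m})$ at $0$. Each of its partial derivatives is bounded on $\R^r$ in terms of its order and $\max_a\nm{g_a}$, independently of $n$.
\end{fact}

Indeed, this function is a first derivative of the cumulant generating function. Its derivatives at $\lambda$ are cumulants under a reweighting of the tokens, and hence fixed polynomials in bounded moments.

\begin{fact}[Leonov and Shiryaev \cite{ls59}]\label{fac:ls}
Let $I_0,\dots,I_m$ partition $\{1,\dots,N\}$ into nonempty sets. Then
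\[
\kappa\Big(\prod_{i\in I_0}y_i,\dots,\prod_{i\in I_m}y_i\Big)=\sum_\pi\prod_{A\in\pi}\kappa(y_i:i\in A),
\]
where $\pi$ ranges over the partitions whose join with $\{I_0,\dots,I_m\}$ has a single part.
\end{fact}

Every such $\pi$ has at most $N-m$ parts, since connecting $m+1$ sets requires $\sum_{A\in\pi}(|A|-1)\ge m$.

\begin{definition}[Trees]\label{def:tree}
The leaves $1,x_1,\dots,x_d$ are trees of depth $0$. If $m\ge0$ and $f_1,\dots,f_m,g_0,\dots,g_m$ are trees, then a root with these $2m+1$ children is a tree, whose value is the feature
\[
[f_1,\dots,f_m\mid g_0,\dots,g_m]:=f_1\cdots f_m\,\kappa(g_0,\dots,g_m).
\]
The $f_i$ are the \emph{query children}. A tree is \emph{plain} if it has no leaf $1$. We write $|\phi|$ for the number of edges of a tree $\phi$, and $\F_k$ for the real span of the values of trees of depth at most $k$.
\end{definition}

Every tree has finite norm and an odd number of leaves.

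\section{Perturbation Property}\label{sec:perturb}

Section~\ref{sec:head} compares a head with uniform attention. Section~\ref{sec:taylor} compares a network with its Taylor polynomial in the weights.

\subsection{Perturbation Property of One Head}\label{sec:head}

\begin{lemma}\label{lem:softmax}
For $a,b\in\R^n$ we have $\|\soft(a)-\soft(b)\|_1\le\nm{a-b}$.
\end{lemma}
\begin{proof}
Let $u=a-b$ and $p=\soft(b+tu)$. Then $dp_j/dt=p_j(u_j-\langle p,u\rangle)$. By Cauchy--Schwarz, $\|dp/dt\|_1$ is at most the standard deviation of $u$ under $p$, which is at most $\nm{u}$. Integrate over $t\in[0,1]$.
\end{proof}

\begin{lemma}\label{lem:head}
Assume the following.
\begin{itemize}
\item $Q,K\in[-\eta,\eta]^{d\times d}$ and $\nm{X},\nm{Y}\le b$.
\item $P_X:=\soft(XQK^\top X^\top)$ and $\Delta(X):=(P_X-\Pi)X$.
\end{itemize}
Then $\nm{\Delta(X)}\le wb^3$ and $\nm{\Delta(X)-\Delta(Y)}\le3wb^2\nm{X-Y}$.
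\end{lemma}
\begin{proof}
By Fact~\ref{fac:norm} and Lemma~\ref{lem:softmax}, the rows of $P_X-\Pi$ and $P_Y-\Pi$ have $\ell_1$ norm at most $wb^2$. The rows of $P_X-P_Y$ have $\ell_1$ norm at most $2wb\nm{X-Y}$. The first claim is immediate, and the second follows from $\Delta(X)-\Delta(Y)=(P_X-P_Y)X+(P_Y-\Pi)(X-Y)$.
\end{proof}

\subsection{Perturbation Property of the Whole Network}\label{sec:taylor}

\begin{lemma}\label{lem:taylor}
Assume the following.
\begin{itemize}
\item $S$ is $\eta$-bounded and $\nm{X}\le1$.
\item $S_z$ is $S$ with every weight multiplied by $z\in\mathbb{C}$.
\end{itemize}
Then $S_z(X)=X+\sum_{r\ge1}z^rC_r(X)$ for $|z|\le1/(4\rho)$, where
\begin{itemize}
\item {\bf Part 1.} $\nm{C_r(X)}\le2(4\rho)^r$.
\item {\bf Part 2.} Each column of $C_r$, as a feature, is a linear combination of plain trees with $r$ edges.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} We show by induction that the output of layer $\ell$ is holomorphic on the closed disc $|z|\le1/(4\rho)$, with norm at most $(1+2|z|v)^\ell\le e^{1/2}<2$. Given this for layer $\ell-1$, every attention score $\alpha$ in layer $\ell$ has $|\alpha|\le4|z|^2w\le1/4$. Hence $\mathrm{Re}\,e^\alpha\ge e^{-1/4}\cos(1/4)>3/4$ and $|e^\alpha|<3/2$. So the softmax denominators do not vanish, and each attention row has $\ell_1$ norm at most $2$. Fact~\ref{fac:norm} completes the induction, and Cauchy's estimate gives Part 1.

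{\bf Proof of Part 2.} Consider a head with input $Y$, and let $q_a$, $g_a$ be the columns of $YQ$, $YK$. Let $g_0$ be a column of $YV$. By Fact~\ref{fac:cumulant}, the corresponding output column of the scaled head is
\[
\sum_{m\ge0}\frac{z^{2m+1}}{m!}\sum_{a_1,\dots,a_m}[q_{a_1},\dots,q_{a_m}\mid g_0,g_{a_1},\dots,g_{a_m}]
\]
for $z$ near $0$. The power of $z$ equals the number of new edges. Part 2 follows by multilinearity and induction on the layers.
\end{proof}

\section{Layer Collapse Property}\label{sec:collapse}

Section~\ref{sec:one} treats one layer. Section~\ref{sec:connect} relates trees to shallow networks, and Section~\ref{sec:together} derives the main theorem.

\subsection{Collapse to One Layer}\label{sec:one}

\begin{theorem}[Formal version of Theorem~\ref{thm:one:informal}]\label{thm:one}
Suppose $\tau\le1$.
\begin{itemize}
\item {\bf Part 1.} For every $\eta$-bounded $S$ there is an $\eta$-bounded one-layer network $S'$ of width $d$ with $2LH$ heads such that, for all $n$ and $X\in\R^{n\times d}$,
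\[
\nm{S(X)-S'(X)}\le73\,\tau\min\{1,\tau w\nm{X}^2\}\nm{X}.
\]
\item {\bf Part 2.} There is also a $2LH\eta$-bounded one-layer network $S''$ of width $d$ with a single head such that, for all $n$ and $X$,
\[
\nm{S(X)-S''(X)}\le21\,\tau\min\{1,w\nm{X}^2\}\nm{X}.
\]
\item {\bf Part 3.} If $L,d\ge2$, there is an $\eta$-bounded $S$ with the following property. For all $n\ge3$, all $B>0$, and every one-layer network $S'$ of width $d$, with any weights and any number of heads,
\[
\max_{\nm{X}\le B}\nm{S(X)-S'(X)}\ge\frac1{19200}\,\tau\min\{1,\tau wB^2\}B.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part 3 is proved in Section~\ref{sec:lower_one}. For the other parts let $B=\nm{X}$. Fact~\ref{fac:norm} gives $\nm{X_\ell-X_{\ell-1}}\le v\nm{X_{\ell-1}}$, so
\begin{align}\label{eq:drift}
\nm{X_\ell}\le e^{\ell v}B,\qquad\nm{X_\ell-X}\le(e^\tau-1)B\le2\tau B.
\end{align}
Let $\Delta_{\ell,h}$ be the map of Lemma~\ref{lem:head} for head $(\ell,h)$. Define
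\[
U_\ell:=\sum_hV_{\ell,h},\qquad T_\ell(Z):=Z+\Pi ZU_\ell,\qquad N_\ell(Z):=\sum_h\Delta_{\ell,h}(Z)V_{\ell,h}.
\]
Then $X_\ell=T_\ell(X_{\ell-1})+N_\ell(X_{\ell-1})$, and $T_\ell$ is linear. Put $T_{>\ell}:=T_L\circ\dots\circ T_{\ell+1}$ and $U:=(I+U_1)\cdots(I+U_L)-I$. Since $\Pi^2=\Pi$, unrolling the recursion gives
\begin{align}\label{eq:unroll}
S(X)=X+\Pi XU+\sum_{\ell=1}^LT_{>\ell}(N_\ell(X_{\ell-1})).
\end{align}
We take
\[
S''(X):=X+\Pi XU,\qquad S'(X):=X+\Pi XU+\sum_{\ell=1}^LN_\ell(X).
\]
A product of $j$ of the matrices $U_\ell$ has entries of size at most $v^j/d$. Hence
\[
\nm{U}\le\frac{e^\tau-1}d\le2LH\eta,\qquad \Big\|U-\sum_\ell U_\ell\Big\|_\infty\le\frac{e^\tau-1-\tau}d\le LH\eta.
\]
Thus $S''$ is a single head with $Q=K=0$ and $V=U$. The map $S'$ consists of the $LH$ heads of $S$ in parallel, together with $LH$ heads having $Q=K=0$ and $V=(U-\sum_\ell U_\ell)/(LH)$. Both have the stated weight bounds. Both move $X$ by at most $2\tau B$, so by Eq.~\eqref{eq:drift} both errors are at most $4\tau B$.

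{\bf Proof of Part 1.} We have
\begin{align*}
\nm{S(X)-S'(X)}
\le&~\sum_\ell\nm{(T_{>\ell}-\mathrm{id})N_\ell(X_{\ell-1})}+\sum_\ell\nm{N_\ell(X_{\ell-1})-N_\ell(X)}\\
\le&~L(e^\tau-1)\cdot vwe^{3\tau}B^3+L\cdot3vwe^{2\tau}B^2\cdot(e^\tau-1)B\\
\le&~73\,\tau^2wB^3.
\end{align*}
The first step uses Eq.~\eqref{eq:unroll}. The second uses $\nm{T_{>\ell}(Z)-Z}\le(e^\tau-1)\nm{Z}$, Lemma~\ref{lem:head} and Eq.~\eqref{eq:drift}. The third uses $\tau\le1$ and $(e-1)(e^3+3e^2)<73$.

{\bf Proof of Part 2.} The same three ingredients give
\[
\nm{S(X)-S''(X)}\le\sum_\ell e^{(L-\ell)v}\cdot vwe^{3(\ell-1)v}B^3\le e^3\tau wB^3\le 21\,\tau wB^3.\qedhere
\]
\end{proof}

\subsection{The Connection Between Trees and Shallow Networks}\label{sec:connect}

The following lemma is the core of the paper. Its proof occupies Section~\ref{sec:depth}.

\begin{lemma}[Depth reduction]\label{lem:depth}
For every $k\ge1$, the value of every plain tree with at most $3J_k$ edges lies in $\F_k$.
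\end{lemma}

We next show that $k$ layers of fixed size evaluate trees of depth $k$ to any prescribed order.

\begin{lemma}\label{lem:realize}
Assume the following.
\begin{itemize}
\item $\Phi$ is a finite set of trees of depth at most $k$. It contains $1,x_1,\dots,x_d$ and all subtrees of its members.
\item $R\ge1$ is an integer with $R\ge|\phi|$ for all $\phi\in\Phi$.
\end{itemize}
Then there is $C=C(\Phi,R,k)$ such that, for each $\delta\in(0,1]$, some $C\delta$-bounded $k$-layer network of width at most $C$, with at most $C$ heads per layer, does the following. On the padded input $[X,\one_n,0]$ with $\nm{X}\le1$, its output has a column $\wt\phi$ for each $\phi\in\Phi$, and
\[
\nm{\wt\phi-\delta^{|\phi|}\phi(X)}\le C\delta^R .
\]
For leaves, $\wt\phi=\phi(X)$ exactly.
\end{lemma}
\begin{proof}
Reserve one column per tree, and add zero columns so that the width is at least $R$. The columns of the leaves are supplied by the input and never change. Layer $\ell$ writes only to the columns of the trees of depth $\ell$. Using a Vandermonde system, fix $\gamma_0,\dots,\gamma_R$ such that, for $0\le r\le R$, the sum $\sum_{s=0}^R\gamma_ss^r$ is $1$ if $r=1$ and $0$ otherwise.

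Let $\phi=[f_1,\dots,f_m\mid g_0,\dots,g_m]$. For each $s\in\{0,\dots,R\}^m$ use one head. Its score from token $i$ to token $j$ is $\delta^2\sum_{a=1}^ms_a\wt f_a(i)\wt g_a(j)$. Its value is $\delta\gamma_{s_1}\cdots\gamma_{s_m}\wt g_0(j)$, written to column $\phi$. All weights are $O(\delta)$. For $m=0$ this is one uniform head with value $\delta\wt g_0$.

By induction on depth, the columns read by these heads satisfy the claim, so they are $O(1)$. Expand each head by Fact~\ref{fac:cumulant} to total degree $R$ in $\lambda_a=\delta^2s_a\wt f_a(i)$. The remainder is $O(\delta^R)$ uniformly in $n$. Summing over $s$ cancels every monomial except $\lambda_1\cdots\lambda_m$. Therefore
\[
\wt\phi=\delta^{2m+1}\wt f_1\cdots\wt f_m\,\kappa(\wt g_0,\dots,\wt g_m)+O(\delta^R)=\delta^{|\phi|}\phi(X)+O(\delta^R),
\]
where the second step uses multilinearity and the induction hypothesis.
\end{proof}

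\subsection{Putting the Pieces Together}\label{sec:together}

Recall that $\rho=\max\{LHd,d^{3/2}\}\cdot\eta$.

\begin{theorem}[Formal version of Theorem~\ref{thm:main:informal}]\label{thm:main}
Let $d,k\ge1$.
\begin{itemize}
\item {\bf Part 1.} There is $M=M(d,k)$ with the following property. For all $L,H$ and every $\eta$-bounded $S$ with $\rho\le1/8$, there is an embedded $k$-layer network $S'$ of size at most $M$ such that, for all $n$ and all $X\in\R^{n\times d}$ with $\nm{X}\le1$,
\[
\nm{S(X)-S'(X)}\le5\,(4\rho)^{\frac{3^{k+1}-1}2}.
\]
\item {\bf Part 2.} Let $L\ge k+1$ and $H\ge1$. There are $\eta$-bounded networks $S^\eta$, for $\eta\in(0,1]$, and an integer $n_0(k)$ with the following property. For all $n\ge n_0(k)$ and all $M$ there is $c>0$, independent of $\eta$, such that every embedded $k$-layer network $S'$ of size at most $M$ has
\[
\max_{\nm{X}\le1}\nm{S^\eta(X)-S'(X)}\ge c\,\eta^{\frac{3^{k+1}-1}2}.
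\]
\end{itemize}
\end{theorem}

\begin{proof}
Part 2 is proved in Section~\ref{sec:lower_k}. We prove Part 1, with all constants depending only on $d$ and $k$. The exponent is $J_{k+1}=3J_k+1$. Let $P:=\sum_{r=1}^{3J_k}C_r$ in the notation of Lemma~\ref{lem:taylor}. Since $4\rho\le1/2$, that lemma gives
\begin{align}\label{eq:trunc}
\nm{S(X)-X-P(X)}\le4(4\rho)^{J_{k+1}},\qquad\nm{P(X)}\le16\rho.
\end{align}

There are finitely many plain trees with at most $3J_k$ edges. By Lemma~\ref{lem:depth}, they lie in the span of finitely many trees $\phi_1,\dots,\phi_N$ of depth at most $k$. We choose these linearly independent as features, and depending only on $d,k$. Column $a$ of $P$ is then $\sum_ic_{a,i}\phi_i$. All norms on a finite-dimensional space are equivalent, so Eq.~\eqref{eq:trunc} gives $|c_{a,i}|=O(\rho)$.

Let $E:=\max\{1,|\phi_1|,\dots,|\phi_N|\}$. Apply Lemma~\ref{lem:realize} to these trees, their subtrees and all leaves, with $R:=EJ_{k+1}$ and $\delta:=\epsilon\rho^{1/E}$ for a constant $\epsilon\in(0,1]$. Let output column $a$ of $S'$ be
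\[
x_a+\sum_ic_{a,i}\delta^{-|\phi_i|}\wt\phi_i.
\]
The coefficients of this linear map are $O(1+\rho\delta^{-E})=O(\epsilon^{-E})$, so the size of $S'$ is bounded. Moreover,
\[
\nm{S'(X)-X-P(X)}=O(\epsilon^{-E}\delta^R)=O(\epsilon^{R-E})\,\rho^{J_{k+1}},
\]
with an implied constant independent of $\epsilon$. As $R>E$, a small enough $\epsilon$ makes this at most $\rho^{J_{k+1}}$. Adding Eq.~\eqref{eq:trunc} gives the theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}

On bounded inputs, the optimal error of layer collapse is of order $\eta^4$ for one layer and $\eta^{(3^{k+1}-1)/2}$ for $k$ embedded layers of bounded size. So with small weights, an extra layer always adds some expressive power, but the amount it adds over wider, shallower networks shrinks doubly exponentially with depth.

\appendix
\bigskip
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
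Section~\ref{sec:depth} proves Lemma~\ref{lem:depth}. Sections~\ref{sec:lower_one} and~\ref{sec:lower_k} prove the lower bounds for one layer and for $k$ layers. Section~\ref{sec:limit} lists limitations.

\section{Depth Reduction}\label{sec:depth}

Section~\ref{sec:normal} expands a tree into monomials, and Section~\ref{sec:third} removes most third cumulants from a monomial. Sections~\ref{sec:graft} and~\ref{sec:pack} rebuild each monomial from shallow trees. Section~\ref{sec:depth_proof} combines these steps.

\subsection{Expanding a Tree into Monomials}\label{sec:normal}

\begin{definition}
A \emph{letter} is one of the features $x_a$ (an \emph{$x$-letter}) or $\mu_a$ (a \emph{$\mu$-letter}). It has degree $1$. A \emph{basic cumulant} of order $m\ge2$ is $\kappa(x_{a_1},\dots,x_{a_m})$. It has degree $m$ and \emph{capacity} $m-2$.

A \emph{monomial} is a formal product of letters and basic cumulants, and its degree is the sum of their degrees. It is \emph{admissible} if its number of letters is at most $1$ plus the sum of its capacities. It is \emph{Gaussian} if all its basic cumulants have order $2$.
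\end{definition}

\begin{lemma}\label{lem:normal}
A plain tree with $E$ edges and $D$ leaves is a linear combination of monomials with the following properties.
\begin{itemize}
\item {\bf Part 1.} Each is admissible and has degree $D$.
\item {\bf Part 2.} Each Gaussian one has exactly one letter. If it has $p$ basic cumulants then $E\ge3p$, and $E\ge3p+1$ if its letter is a $\mu$-letter.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on the tree. Leaves are clear. For $[f_1,\dots,f_m\mid g_0,\dots,g_m]$, expand the children and replace each by one of its monomials. Write $g_j=s_ju_j$, where $u_j$ is the product of its $a_j$ many $x$-letters and $s_j$ is a scalar.

If some $a_j=0$, then either the term vanishes, or $m=0$ and the term equals $g_0$, which satisfies both parts. Otherwise, pull out the $s_j$ and apply Fact~\ref{fac:ls} to $\kappa(u_0,\dots,u_m)$, with $N=\sum_ja_j$. Each partition $\pi$ yields a monomial of degree $D$.

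{\bf Proof of Part 1.} Let $\chi$ be the number of letters minus the sum of capacities, so that admissible means $\chi\le1$. We have $\chi(f_i)\le1$ and $\chi(s_j)\le1-a_j$. A part $A\in\pi$ contributes $2-|A|$ to $\chi$, including when $|A|=1$. Since $|\pi|\le N-m$, the total is at most
\[
m+(m+1-N)+(2|\pi|-N)\le1.
\]

{\bf Proof of Part 2.} An admissible Gaussian monomial has at most one letter, and exactly one because $D$ is odd. If our monomial is Gaussian, so are those chosen from the children. Then every $a_j$ equals $1$, and $\pi$ is a single part of size $m+1$. This forces $m\le1$. If $m=1$, the root adds three edges and one basic cumulant, and the letter is that of $f_1$. If $m=0$, it adds one edge and turns the letter into a $\mu$-letter. Both cases preserve the inequalities.
\end{proof}

\subsection{Removing Third Cumulants}\label{sec:third}

A node that computes a third cumulant has only two query children, which is too few for ternary growth. We therefore merge third cumulants in threes.

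\begin{definition}
A \emph{compound gate} is a scalar $\kappa([y_1,y_2\mid y_7,y_8,y_9],y_3,y_4,y_5,y_6)$, where the $y_i$ are $x$-letters. It has degree $9$ and capacity $3$. A \emph{gate} is a basic cumulant or a compound gate. Degree and admissibility are defined for products of letters and gates as they are for monomials.
\end{definition}

\begin{lemma}\label{lem:third}
An admissible monomial of degree $D$ with $\nu$ letters is a linear combination of admissible products of letters and gates. Each of these has degree $D$, at least $\nu$ letters, and at most two gates of capacity $1$.
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_6$ be $x$-letters. For $i<j$, let $\omega_{ij}$ be the joint cumulant of $y_iy_j$ and the other four letters. By Fact~\ref{fac:ls}, $\omega_{ij}$ is $\kappa(y_1,\dots,y_6)$ plus one product of two cumulants for each split of $\{1,\dots,6\}$ into two parts that separates $i$ from $j$.

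Call a pair \emph{crossing} if $i\le3<j$. The split $123|456$ separates all nine crossing pairs and no other pair. Every other split into two triples separates five crossing pairs and four other pairs; by symmetry it suffices to check $124|356$. Hence
\[
4\sum_{\text{crossing}}\omega_{ij}-5\sum_{\text{not crossing}}\omega_{ij}=36\,\kappa(y_1,y_2,y_3)\kappa(y_4,y_5,y_6)+\Omega,
\]
where $\Omega$ is a linear combination of products of cumulants of orders $(2,4)$, $(1,5)$ or $(6)$.

Multiply this identity by a basic cumulant $\kappa'$ of order $3$. Each $\kappa'\omega_{ij}$ is a compound gate. So a product of three gates of capacity $1$ is a linear combination of compound gates and terms of $\kappa'\Omega$. The three kinds of terms of $\kappa'\Omega$ have total capacity $3$, $4$ and $5$, and only the second kind has a letter. The substitution thus preserves degree and admissibility, removes no letters, and reduces the number of gates of capacity $1$. Repeat it as long as possible.
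\end{proof}

\subsection{Growing a Shallow Tree}\label{sec:graft}

Fix $k\ge1$. A \emph{layout} is a tree whose leaves may also be $\mu$-letters. The depth of a node is its distance from the root. A layout is \emph{legal} if all leaves have depth at most $k$ and all $\mu$-leaves have depth at most $k-1$. Since $\mu_a=[\ \mid x_a]$, the value of a legal layout lies in $\F_k$. A \emph{query leaf} is a leaf reached from the root through query children only.

By definition, a gate of capacity $c$ has the form $\kappa(g_0,\dots,g_{c+1})$, where the $g_j$ are $x$-letters, except that $g_0$ has depth one in a compound gate. A \emph{block} is the product of such a gate with $c$ factors $u_1,\dots,u_c$, each a letter or $1$. To \emph{graft} this block on a leaf $y$ is to replace $y$ by
\[
[y,u_1,\dots,u_c\mid g_0,\dots,g_{c+1}].
\]
This moves $y$ down one level and moves no other leaf. It multiplies the value of the layout by the block in each of two situations: when the block is a scalar, and when $y$ is a query leaf.

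The \emph{room} of a legal layout is a sum over its leaves. A leaf of depth $j$ contributes $J_{k-j}$, or $J_{k-j}-1$ if it is a $\mu$-leaf. All contributions are nonnegative.

\begin{lemma}\label{lem:room}
The following statements hold.
\begin{itemize}
\item {\bf Part 1.} A graft that preserves legality reduces the room by at most $1$.
\item {\bf Part 2.} If a legal layout has room at least $p$, then its value times any $p$ basic cumulants lies in $\F_k$.
\item {\bf Part 3.} Let $k\ge2$, let $\kappa(g_0,\dots,g_{c+1})$ be a gate of capacity $c\ge1$, and let $u_0,\dots,u_c$ be letters or $1$. Then $[u_0,\dots,u_c\mid g_0,\dots,g_{c+1}]$ is legal and has room at least $5J_{k-1}-2$.
\end{itemize}
\end{lemma}
\begin{proof}
For Part 1, a leaf $y$ of depth $j$ gives way to $y$ and at least two $x$-leaves at depth $j+1$, and $J_{k-j}=3J_{k-j-1}+1$.

For Part 2, a leaf with positive contribution either has depth at most $k-2$, or has depth $k-1$ and is not a $\mu$-leaf. Any basic cumulant, with all $u_i=1$, can be legally grafted there. Apply Part 1 and repeat.

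For Part 3, at depth $1$ there are at least two query leaves and at least three further $x$-leaves.
\end{proof}

\subsection{Packing a Non-Gaussian Monomial}\label{sec:pack}

\begin{lemma}\label{lem:pack}
Let $k\ge2$. Every admissible non-Gaussian monomial of degree $D\le9J_{k-1}$ lies in $\F_k$.
\end{lemma}
\begin{proof}
Put $J:=J_{k-1}$, and let $\nu$ be the number of letters. Every gate has degree at least $2$. So if a product of degree $D$ contains a gate of positive capacity, then the number of its other gates is at most
\begin{align}\label{eq:count}
(D-3)/2\le(9J-3)/2\le5J-2.
\end{align}

{\bf Case 1: some basic cumulant has order $m\ge3$ with $\nu\le m-1$.}
Use it as the root, with the letters and $m-1-\nu$ ones as query children. Parts 2 and 3 of Lemma~\ref{lem:room} and Eq.~\eqref{eq:count} finish this case.

Outside Case 1 we have $\nu\ge3$. By admissibility, there are also at least two basic cumulants of order at least $3$.

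\medskip
{\bf Case 2: Case 1 fails and $k=2$.}
Since $D\le9$, the monomial is $u_1u_2u_3\,\kappa'\kappa''$, where the $u_i$ are letters and $\kappa',\kappa''$ have order $3$. Write $\kappa''=\kappa(y_2,y_3,y_4)$. Note that $\kappa'$ times two $x$-letters is a tree of depth one. So if two of the letters, say $u_1$ and $u_2$, are $x$-letters, then the monomial is $[u_3,\,u_1u_2\kappa'\mid y_2,y_3,y_4]\in\F_2$.

Otherwise we may assume $u_3=\kappa(y_1)$ for an $x$-letter $y_1$. For $i\in\{1,2,3,4\}$ let $t_i:=\kappa(y_i)\,\kappa(y_j:j\ne i)$, so the monomial is $u_1u_2\kappa't_1$. For $\{i,j,r,s\}=\{1,2,3,4\}$, Fact~\ref{fac:ls} gives
\[
\kappa(y_iy_j,y_r,y_s)=t_i+t_j+\kappa(y_1,y_2,y_3,y_4)+\kappa(y_i,y_r)\kappa(y_j,y_s)+\kappa(y_i,y_s)\kappa(y_j,y_r).
\]
Multiply by $u_1u_2\kappa'$. The left side becomes $[u_1,u_2\mid y_iy_j\kappa',y_r,y_s]\in\F_2$, and the last three terms fall under Case 1. Hence $u_1u_2\kappa'(t_i+t_j)\in\F_2$ for all $i\ne j$. Now use $2t_1=(t_1+t_2)+(t_1+t_3)-(t_2+t_3)$.

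\medskip
{\bf Case 3: Case 1 fails and $k\ge3$.}
Put $J':=J_{k-2}\ge1$, so that $J=3J'+1$. By Lemma~\ref{lem:third}, it suffices to treat an admissible product of degree $D$ with at least three letters and at most two gates of capacity $1$. Let $q\ge1$ be its number of gates of positive capacity. At most two of them have degree $3$, and the rest have degree at least $4$. So $3+(4q-2)\le D\le27J'+9$, which gives $q<7J'+2$. That is,
\begin{align}\label{eq:heavy}
q-1\le7J'.
\end{align}

Choose a gate of maximum capacity $c$ for the root. By admissibility, we can pad the letters with ones so that the number of these factors is exactly $1$ plus the total capacity. We hand out the factors to the other $q-1$ gates in turn. When a gate of capacity $c'\le c$ is served, at least $c'+c+1>2c'$ factors remain. So it can be given $c'$ factors that are all $x$-letters, or $c'$ factors that are all scalars. We call the result an \emph{$x$-block} or a \emph{scalar block}. The last $c+1$ factors become the query children of the root, as in Part 3 of Lemma~\ref{lem:room}.

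We now graft all $q-1$ blocks legally, with the $x$-blocks on query leaves. If $c=1$, then $q\le2$. The one possible block goes on a query child of the root, which is legal because $k\ge3$. So let $c\ge2$. Then the root has at least three query children, and at least seven of its children are leaves. We proceed in three steps.

\emph{Step 1: compound $x$-blocks.} Graft each on any query leaf of depth at most $k-2$, which is legal. Suppose that at some point there is no such leaf. The root and all grafted nodes have at least three query children. So at least $3+9+\dots+3^{k-2}=3J'=J-1$ blocks have been grafted. With the current block, the product has at least $J$ compound gates as well as three letters. This contradicts $D\le9J$.

\emph{Step 2: the other $x$-blocks, with those of capacity $1$ last.} Graft each on any query leaf that has depth at most $k-2$, or that has depth $k-1$ and is not a $\mu$-leaf. This is legal. Suppose that at some point there is no such leaf. Then every query leaf that is an $x$-letter has depth $k$.

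There are at most two blocks of capacity $1$, so if one has already been grafted, it was the most recent graft. Its $x$-letter has not moved since, so its node has depth $k-1$. Consequently all grafted nodes of depth at most $k-2$ have capacity at least $2$. As in Step 1, their number $N$ is at least $3J'$. These nodes introduced at least $2N$ query leaves that are $x$-letters, each at depth at most $k-1$. Each of those leaves reached depth $k$ through its own graft at depth $k-1$. So at least $3N\ge9J'$ blocks have been grafted, contradicting Eq.~\eqref{eq:heavy}.

\emph{Step 3: scalar blocks.} Graft each on any leaf of depth at most $k-2$, which is legal. The root started with at least seven leaf children, and each grafted node with at least three. So if no such leaf remains, at least $7(1+3+\dots+3^{k-3})=7J'$ blocks have been grafted. By Eq.~\eqref{eq:heavy}, no block is then left.

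By Parts 1 and 3 of Lemma~\ref{lem:room}, the final layout has room at least $5J-2-(q-1)$. By Eq.~\eqref{eq:count}, at most this many gates remain, and they are basic cumulants of order $2$. Part 2 of Lemma~\ref{lem:room} absorbs them.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:depth}}\label{sec:depth_proof}

\begin{proof}
Take a plain tree with $E\le3J_k$ edges and $D$ leaves. We may assume that its depth exceeds $k$. Then it has at least $k+1$ internal nodes, so $D\le E-k\le9J_{k-1}+3-k$. Expand it by Lemma~\ref{lem:normal}.

A Gaussian monomial in the expansion is $x_a$ times at most $J_k$ basic cumulants, or $\mu_a$ times at most $J_k-1$ of them. The one-leaf layouts $x_a$ and $\mu_a$ have room $J_k$ and $J_k-1$. So Part 2 of Lemma~\ref{lem:room} applies.

If $k=1$, then $D\le2$ and all monomials are Gaussian. If $k=2$, then $D\le10$ and $D$ is odd, so $D\le9=9J_1$. If $k\ge3$, then $D\le9J_{k-1}$ directly. In the last two cases, Lemma~\ref{lem:pack} covers the non-Gaussian monomials.
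\end{proof}

\section{Lower Bound for One Layer}\label{sec:lower_one}

\begin{proof}[Proof of Part 3 of Theorem~\ref{thm:one}]
A zero token attends uniformly under any weights. So in any one-layer network, the output at a zero token depends only on the mean of the input. We give two inputs with the same mean that $S$ tells apart at a zero token.

Let $r:=\lceil d/2\rceil<d$. Let $u\in\R^{1\times d}$ be the indicator vector of the first $r$ coordinates, and let $e_d\in\R^{1\times d}$ be that of the last coordinate. Let $p:=\lfloor n/3\rfloor/n\in[1/5,1/3]$. Both inputs have rows $z_iu$ with $z_1=0$. In the first input, $pn$ of the $z_i$ equal $B$. In the second, $2pn$ of them equal $B/2$. All other $z_i$ are zero.

In the first $L_1:=\lfloor L/2\rfloor\ge L/3$ layers of $S$, every head has $Q=K=0$ and $V=\eta u^\top u$. On either input, these layers add to every $z_i$ the amount
\[
s=\big((1+Hr\eta)^{L_1}-1\big)pB\ge\tau B/30.
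\]
In the remaining $L_2\ge L/2$ layers, every head has $Q=K=\eta u^\top\one_d^\top$ and $V=\eta u^\top e_d$. These heads read only the first $r$ coordinates and write only to the last. Thus the last output coordinate of token $1$ is
\[
L_2Hr\eta\,(s+m),\qquad\text{where}\quad m:=\frac{\sum_jz_je^{\lambda z_j}}{\sum_je^{\lambda z_j}},\quad\lambda:=dr^2\eta^2s\ge\frac{\tau wB}{120}.
\]
Let $m_1,m_2$ be the values of $m$ on the two inputs, and let $y:=e^{\lambda B/2}\ge1$. Then
\begin{align*}
\frac{m_1-m_2}{pB}=&~\frac{y^2}{1-p+py^2}-\frac y{1-2p+2py}\\
=&~\frac{(1-p)y+py^2}{1-p+py^2}\cdot\frac{y-1}{1-2p+2py}\\
\ge&~1-1/y\\
\ge&~\frac1{480}\min\{1,\tau wB^2\}.
\end{align*}
The third step uses $y\ge1$ and $2p\le1$. The last uses $1-e^{-t}\ge\frac12\min\{1,t\}$ for $t\ge0$.

Since $L_2Hr\eta\ge\tau/4$ and $p\ge1/5$, the two outputs of $S$ at token $1$ differ by at least $\tau B\min\{1,\tau wB^2\}/9600$. The two outputs of $S'$ at token $1$ coincide. So on one of the inputs, the error is at least half of this.
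\end{proof}

\section{Lower Bound for Multiple Layers}\label{sec:lower_k}

Section~\ref{sec:gauss} constructs a line of inputs on which attention is linear to high order. Section~\ref{sec:coeff} turns a gap in one Taylor coefficient into a gap in values. Section~\ref{sec:lower_proof} finds such a coefficient.

\subsection{Tokens with Gaussian Moments}\label{sec:gauss}

\begin{lemma}\label{lem:design}
For every $D\ge2$ and all sufficiently large $n$, there are $\xi_1,\dots,\xi_n\in\R$ with $\xi_1\ne0$ whose empirical moments of orders $1,\dots,D$ are those of a standard Gaussian.
\end{lemma}
\begin{proof}
Gauss--Hermite quadrature gives distinct nodes $\zeta_1,\dots,\zeta_D$ and positive probabilities $p_1,\dots,p_D$ with these moments. The Jacobian of the moments in the nodes is $(jp_i\zeta_i^{j-1})_{j,i}$, an invertible rescaled Vandermonde matrix. By the implicit function theorem, every nearby probability vector also admits nodes with these moments. For large $n$, choose one whose entries are multiples of $1/n$, and repeat the nodes accordingly. Some point is nonzero because the variance is $1$.
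\end{proof}

\begin{lemma}\label{lem:linear}
Assume the following, with congruences taken between Taylor series in $t$ modulo $t^{D+1}$.
\begin{itemize}
\item $\xi_1,\dots,\xi_n$ are as in Lemma~\ref{lem:design}.
\item The input tokens of a layer are analytic in $t$ and satisfy $z_i\equiv y+t(\xi_i-\xi_1)b$, where $y,b$ are row vectors of polynomials in $t$.
\item The layer has weights $Q_h,K_h,V_h$. Put $U:=\sum_hV_h$ and $\Gamma:=\sum_hQ_hK_h^\top b^\top bV_h$.
\end{itemize}
Then the output tokens are congruent to $y'+t(\xi_i-\xi_1)b'$, where
\[
b'=b(I+t^2\Gamma),\qquad y'=y(I+t^2\Gamma)+(y-t\xi_1b)U.
\]
\end{lemma}
\begin{proof}
A layer is an analytic map, so it preserves congruences, and we may assume $z_i=y+t(\xi_i-\xi_1)b$. By the moment conditions,
\[
m(\lambda):=\frac{\sum_j\xi_je^{\lambda\xi_j}}{\sum_je^{\lambda\xi_j}}=\lambda+O(\lambda^D).
\]
Up to a term independent of $j$, the score of head $h$ from token $i$ to token $j$ is $\lambda\xi_j$, with $\lambda=tz_iQ_hK_h^\top b^\top$. So the head outputs
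\[
\big(y-t\xi_1b+t\,m(\lambda)\,b\big)V_h\equiv(y-t\xi_1b)V_h+t^2z_iQ_hK_h^\top b^\top bV_h.
\]
Sum over $h$ and add $z_i$.
\end{proof}

\subsection{From a Taylor Coefficient to a Value}\label{sec:coeff}

We use two standard theorems on subanalytic sets \cite{h73,bm88}. First, the projection of a bounded semianalytic set is subanalytic, and subanalytic sets are closed under complements and finite intersections. Second, curve selection: if $p$ lies in the closure of a subanalytic set $Z$, then some real analytic curve $\gamma$ on $(-1,1)$ has $\gamma(0)=p$ and $\gamma((0,1))\subseteq Z$.

\begin{lemma}\label{lem:coeff}
Assume the following.
\begin{itemize}
\item $F(t,\theta)$ is real analytic on $\R\times\R^N$, and $\alpha(\theta)$ is its coefficient of $t^D$ at $t=0$.
\item $\Theta\subset\R^N$ is a compact box, and $t_0>0$.
\end{itemize}
Then there is $c>0$ such that $\max_{t\in[0,t_0]}|F(t,\theta)|\ge c|\alpha(\theta)|$ for all $\theta\in\Theta$.
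\end{lemma}
\begin{proof}
The set
\[
Z:=\{(\theta,u)\in\Theta\times(0,1]:F(t,\theta)^2<u^2\alpha(\theta)^2\text{ for all }t\in[0,t_0]\}
\]
is subanalytic, since its complement in $\Theta\times(0,1]$ is the projection of a bounded semianalytic set. If the lemma fails, the closure of $Z$ contains a point with $u=0$. Curve selection gives an analytic curve $(\theta(s),u(s))$ with $u(0)=0$ that lies in $Z$ for $s>0$.

For $s>0$ we have $\alpha(\theta(s))\ne0$, so $G(t,s):=F(t,\theta(s))$ is not identically zero. Let $q$ be least such that $\partial_s^qG(\cdot,0)$ is not identically zero. Then $\alpha(\theta(s))=O(s^q)$. By analyticity, $\partial_s^qG(t_1,0)\ne0$ for some $t_1\in[0,t_0]$, and so $|G(t_1,s)|=\Theta(s^q)$ as $s\downarrow0$. This contradicts $|G(t_1,s)|<u(s)|\alpha(\theta(s))|=o(s^q)$.
\end{proof}

\subsection{Proof of Part 2 of Theorem~\ref{thm:main}}\label{sec:lower_proof}

\begin{proof}
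Let $D:=3^k$, and take $n$ and $\xi$ as in Lemma~\ref{lem:design}. Let $X(t)$ have first column $(t(\xi_i-\xi_1))_{i\le n}$ and all other columns zero. Choose $t_0>0$ with $\nm{X(t_0)}\le1$. We compare the coefficients of $t^D$ in the $(1,1)$ entries of the two outputs.

\emph{The shallow network.} After the embedding, the tokens have the form in Lemma~\ref{lem:linear} with $y$ and $b$ constant in $t$. If $y,b$ have degree at most $3^j-1$, then $y',b'$ have degree at most $3(3^j-1)+2=3^{j+1}-1$. After $k$ layers, token $1$ is therefore congruent to a polynomial of degree at most $D-1$. So the coefficient of $t^D$ in $S'(X(t))_{1,1}$ is zero, whatever the parameters of $S'$ are.

\emph{The deep network.} The network $S^\eta$ uses only the $(1,1)$ entries of one head in each of its first $k+1$ layers. All other weights are zero, so we may take $d=1$. The first layer has $Q=K=0$ and $V=\eta$. It takes $(y,b)=(0,1)$ to $(-\eta\xi_1t,1)$. The next $k$ layers have $Q=K=V=\eta$, so they act by
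\[
b'=b(1+\eta^3t^2b^2),\qquad y'=y(1+\eta^3t^2b^2)+\eta(y-t\xi_1b).
\]
By induction, after $j$ of these layers the leading terms of $b$ and $y$ are
\[
\eta^{3J_j}\,t^{3^j-1}\qquad\text{and}\qquad-\xi_1\eta^{3J_j+1}\,t^{3^j}.
\]
Indeed, each step multiplies both by $\eta^{6J_j+3}t^{2\cdot3^j}$, and $\eta(y-t\xi_1b)$ has lower degree. So the coefficient of $t^D$ in $S^\eta(X(t))_{1,1}$ is $-\xi_1\eta^{J_{k+1}}$.

\emph{Comparison.} There are finitely many choices of width and head count for $S'$. Fix one, and let $\theta$ list $\eta\in[0,1]$ and the parameters of $S'$, which lie in $[-M,M]$. The function $F(t,\theta):=(S^\eta(X(t))-S'(X(t)))_{1,1}$ is real analytic everywhere. Lemma~\ref{lem:coeff} gives
\[
\max_{t\in[0,t_0]}|F(t,\theta)|\ge c\,|\xi_1|\,\eta^{J_{k+1}}
\]
with $c>0$ independent of $\theta$. Take the smallest constant over the finitely many choices.
\end{proof}

\section{Limitations}\label{sec:limit}

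Like the main theorem of \cite{as25}, our results concern unmasked attention without MLP or normalization layers. Theorem~\ref{thm:one} keeps the width $d$, but Theorem~\ref{thm:main} uses extra coordinates, one of them constant. We have not determined the optimal exponent for $k\ge2$ layers at width $d$, and we have not optimized $M(d,k)$. The lower bound in Theorem~\ref{thm:main} assumes that the size bound $M$ does not grow as $\eta\to0$, and its constant is not explicit.

\begin{thebibliography}{CACP25}

\bibitem[AS23]{as23} J. Alman and Z. Song. Fast attention requires bounded entries. \emph{NeurIPS}, 2023.

\bibitem[AS25]{as25} J. Alman and Z. Song. Only large weights (and not skip connections) can prevent the perils of rank collapse. arXiv:2505.16284, 2025.

\bibitem[BB25]{bb25} E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.

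\bibitem[BM88]{bm88} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem[Bre74]{b74} R. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM}, 21:201--206, 1974.

\bibitem[But63]{b63} J. Butcher. Coefficients for the study of Runge--Kutta integration processes. \emph{J. Austral. Math. Soc.}, 3:185--201, 1963.

\bibitem[CACP25]{cacp25} V. Castin, P. Ablin, J. A. Carrillo and G. Peyr\'e. A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322, 2025.

\bibitem[Cir26]{c26} G. Cirrincione. Rank, head-channel non-identifiability, and symmetry breaking: a precise analysis of representational collapse in Transformers. arXiv:2604.23681, 2026.

\bibitem[DCL21]{dcl21} Y. Dong, J.-B. Cordonnier and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. \emph{ICML}, 2021.

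\bibitem[Hir73]{h73} H. Hironaka. Subanalytic sets. In \emph{Number Theory, Algebraic Geometry and Commutative Algebra}, Kinokuniya, 1973.

\bibitem[HNI+26]{hni26} G. Heo, T. Ngotiaoco, K. Irie, S. Gershman and B. Sabatini. Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573, 2026.

\bibitem[HZ26]{hz26} W. Huang and H. Zhang. Neural approximation by function composition: rigidity and doubly exponential convergence. arXiv:2609.25874, 2026.

\bibitem[LS59]{ls59} V. Leonov and A. Shiryaev. On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.}, 4:319--329, 1959.

\bibitem[LWS+20]{lws20} Y. Levine, N. Wies, O. Sharir, H. Bata and A. Shashua. Limits to depth efficiencies of self-attention. \emph{NeurIPS}, 2020.

\bibitem[MBS26]{mbs26} T. Mudarisov, M. Burtsev and R. State. Feed-forward steering in Transformer residual dynamics. arXiv:2608.02071, 2026.

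\bibitem[Pin99]{p99} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem[RY97]{ry97} N. Roytwarf and Y. Yomdin. Bernstein classes. \emph{Ann. Inst. Fourier}, 47:825--858, 1997.

\bibitem[SZ84]{sz84} P. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. \emph{Adv. Math.}, 52:213--240, 1984.

\bibitem[VSP+17]{vsp17} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem[Yom14]{y14} Y. Yomdin. Bautin ideals and Taylor domination. \emph{Publ. Mat.}, 58:529--541, 2014.

\end{thebibliography}

\end{document}
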